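# Estimating extreme quantiles under random truncation and measurement error of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable $Y$ is recorded only if it does not exceed an independent variable $T$. One of $\log Y$ and $\log T$ is then measured with an error which has conditional mean zero and a bounded conditional moment, and whose law is otherwise unknown. Under regularity conditions on the laws of $Y$ and $T$, we obtain the following results. If the error affects $T$, the distribution function of $Y$ can be estimated at the rate $\sqrt n$, without deconvolution, under the integrability condition used for exact data. Over Hall-type classes, the tail index and the extreme quantiles also keep the minimax rate of exact data. If the error affects $Y$, the tail index is not identified from an untruncated sample, but truncation makes it and the extreme quantiles estimable at a polynomial rate, which we determine exactly over the same classes. If both variables are affected, the tail index is not identified.

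**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62N01.

**Keywords:** Random truncation, measurement error, tail index, extreme quantile, mean residual life, minimax rate.

## 1 Introduction

Large values are often the ones that a sampling scheme misses. Long incubation periods and long reporting delays have not ended when a register is closed, and the faintest objects in the sky are seen only if they are close to us. In such cases a positive variable $Y$ is right-truncated: it is recorded only when $Y\le T$, for some truncation variable $T$. If $Y$ is heavy-tailed with tail index $\gamma>0$, that is, if its survival function is regularly varying with index $-1/\gamma$, one would like to recover $\gamma$ and the extreme quantiles of $Y$ from what is left.

When $Y$ and $T$ are independent, the law of $Y$ is estimated by the product-limit estimator of Lynden-Bell [11], see Woodroofe [18] and Stute and Wang [16]. The study of extremes in this model began with Gardes and Stupfler [6]. They combined the Hill estimators of the two recorded variables and extrapolated a product-limit quantile. Hill-type integrals of the product-limit estimator were introduced by Worms and Worms [19] and Benchaira *et al.* [1], and a version with a parametric truncation law by Mancer *et al.* [12]. The limit theorems in [1], [6] and [19] require the tail of $T$ to be at least as heavy as that of $Y$.

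All of this work takes both variables to be recorded exactly. In practice a detection limit is often estimated, and a duration is often misreported. The risk sets of the product-limit estimator are then unknown, and a Hill estimator may reflect the tail of the error. The usual remedy is deconvolution, whose rates are logarithmic even for a Gaussian error of known variance, see Fan [5]. An unknown error law calls for replicates or structural restrictions, see Delaigle *et al.* [3] and Delaigle and Van Keilegom [4]. The effect of uncertain onset times on truncated survival data is examined by McVittie [13], and that of measurement error on threshold exceedances by Yue *et al.* [20].

We show that under random truncation no deconvolution is needed, provided that one of the two variables is exact. The other only has to be measured without bias on the logarithmic scale, by an error whose law may depend on both true values. The reason is that the exact variable cuts the law of the inexact one at a known, varying point. The regression of one on the other is therefore a truncated mean. A centered error does not change it, and truncated means determine a distribution.

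For an error in $T$, this leads to a $\sqrt n$-consistent replacement for the Lynden-Bell estimator (Theorem 1) and to an explicit tail index estimator (Theorem 2). For an error in $Y$, it shows that truncation can identify a tail index which a complete sample does not identify (Proposition 2 and Theorem 3). Theorem 4 gives the minimax rates below, for the tail index and for normalized log-quantiles. Here $\alpha$ is the largest admissible value of $1/\gamma$, the tail of $T$ is bounded below by a multiple of $t^{-\beta}$, and the local tail index of $Y$ converges at the rate $y^{-\rho}$. No ordering of $\alpha$ and $\beta$ is needed.

| | $T$ exact | $T$ with error |
|---|---|---|
| $Y$ exact | $n^{-\rho/(2\rho+\alpha+\beta)}$ | $n^{-\rho/(2\rho+\alpha+\beta)}$ |
| $Y$ with error | $(n\log^2 n)^{-\rho/(2\rho+2\alpha+\beta)}$ | not identified |

We know of no earlier result of this kind for random truncation with an error of unknown law.

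Section 2 describes the model, settles identification and defines the estimators. Section 3 states their asymptotic properties, and Section 4 compares asymptotic variances in an example. The main results are proved in Section 5 and the preliminary ones in the Appendix.

## 2 Framework

Let $X=\log Y$ and $Z=\log T$ be independent, with laws $F$ and $G$. Put $\overline F=1-F$, $\overline G(x)=\mathbb P(Z\ge x)$ and $p=\mathbb P(X\le Z)$. Throughout, $\overline G$ is positive everywhere, and $F$ is concentrated on an interval $(x_F,\infty)$, $x_F\ge-\infty$, on which it has a positive continuous density $f$. The quantile $q(\tau)$ is defined by $\mathbb P(Y>q(\tau))=\tau$.

Let $(X^*,Z^*)$ have the law of $(X,Z)$ given $X\le Z$, so that selection acts on the true values. The variable $X^*$ has density $f^*=f\overline G/p$, and we write $H$ for its survival function. We condition on the number $n$ of records. The data are then $n$ independent copies of one of the following pairs, where $K\ge1$ is a constant.

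**(E$_T$)** We record $(X^*,Z^*+\varepsilon)$, with $\mathbb E(\varepsilon\mid X^*,Z^*)=0$ and $\mathbb E(\varepsilon^4\mid X^*,Z^*)\le K$.

**(E$_Y$)** We record $(X^*+\varepsilon,Z^*)$, with $\mathbb E(\varepsilon\mid X^*,Z^*)=0$ and $\mathbb E(\varepsilon^2\mid X^*,Z^*)\le K$.

The conditional law of $\varepsilon$ is unknown, and $\exp(\varepsilon)$ may have a heavier tail than any Pareto variable. Under **(E$_T$)** we set $D=Z^*+\varepsilon-X^*$, and under **(E$_Y$)** we set $V=X^*+\varepsilon$. Define

$$S(x)=\int_x^\infty\overline G(t)\,dt,\qquad e(x)=\frac{S(x)}{\overline G(x)}=\mathbb E(Z-x\mid Z\ge x),\qquad \mu(z)=\mathbb E(X\mid X\le z).$$

The next result applies the classical inversion of the mean residual life function (Cox [2], Hall and Wellner [8]) to the recorded data.

**Proposition 1.** *Assume that $X$ and $Z$ are integrable.*

*(i) Under* **(E$_T$)**, *$\mathbb E(D\mid X^*)=e(X^*)$. For any $x'>x_F$, the density $f$ is proportional on $(x_F,\infty)$ to*

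$$f^*(x)\,e(x)\exp\left(\int_{x'}^x\frac{dt}{e(t)}\right).\tag{1}$$

*In particular $F$ is identified.*

*(ii) Under* **(E$_Y$)**, *$\mathbb E(V\mid Z^*)=\mu(Z^*)$, and for $x>x_F$,*

$$-\log F(x)=\int_x^\infty\frac{\mu'(z)}{z-\mu(z)}\,dz .$$

*In particular $F(x)$ is identified if the support of $G$ contains $[x,\infty)$.*

Neither the exact variable nor the truncation can be dispensed with.

**Proposition 2.** *Let $\gamma_0,\gamma_1>0$. There are two models in which $Y$ is Pareto distributed with respective tail indices $\gamma_0$ and $\gamma_1$, $T$ is standard Pareto, $\varepsilon$ is independent of $(X,Z)$, centered and has all moments, and the laws of $(X^*+\varepsilon,Z^*+\varepsilon)$ coincide. Without truncation, the same holds for the laws of $X+\varepsilon$.*

For estimation we use the following conditions.

**(F)** $f\ge F\overline F/K$ on $(x_F,\infty)$, and $\mathbb E X^2\le K$.

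**(G)** $\overline G(x+1)\ge\overline G(x)/K$ for all $x$, $\mathbb EZ^4\le K$, and $\mathbb E((Z-x)^4\mid Z\ge x)\le K$ for $x\ge0$.

**(C)** For some $\gamma\in[1/K,K]$, we have $b(u):=\sup_{x\ge u}|f(x)/\overline F(x)-1/\gamma|\to0$ as $u\to\infty$.

Condition **(C)** is the von Mises condition for $Y$. Pareto, Fréchet and Burr laws satisfy **(F)** and **(C)** for $K$ large. By Potter's bounds, **(G)** holds for some $K$ whenever $T$ is heavy-tailed and $\mathbb E(\log T)^4<\infty$. It requires neither continuity nor regular variation.

We first work under **(E$_T$)** and estimate (1). Let $X_1<\dots<X_n$ be the ordered records of $X^*$, and $D_1,\dots,D_n$ the corresponding values of $D$. Put $r(i)=\min(i,n+1-i)$. Starting from $i_1=1$, define

$$r_j=r(i_j),\qquad m_j=\lfloor r_j^{2/5}\rfloor,\qquad B_j=\{i_j,\dots,i_j+m_j-1\},\qquad i_{j+1}=i_j+m_j .$$

The recursion reaches $i_J=n$ for some $J$, and $B_1,\dots,B_J$ partition $\{1,\dots,n\}$. Let $x_j=X_{i_j}$ and $w_j=x_{j+1}-x_j$, with $w_J=0$. Let $\overline D_j$ be the mean of the $D_i$ over $B_j$, and $v_j=m_j^{-1}\sum_{i\in B_j}(D_i-\overline D_j)^2$. On this block we estimate $e$ and $1/e$ by

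$$\widehat e_j=\max(\overline D_j,m_j^{-1/4})\qquad\text{and}\qquad\widehat\lambda_j=\frac{\widehat e_j}{\widehat e_j^{\,2}+v_j/m_j}.$$

Then $\widehat F_n$ is the distribution function which puts at $x_j$ a mass proportional to

$$m_j\,\widehat e_j\exp\Big(\sum_{l<j}w_l\widehat\lambda_l\Big).\tag{2}$$

The blocks are short enough to need no smoothness of $G$. They are so short that the bias of $1/\widehat e_j$ would accumulate, and the term $v_j/m_j$ removes its leading part. This correction of a reciprocal mean goes back to Srivastava and Bhatnagar [15]. For spacings used as inverse density weights, see Lewbel and Schennach [10].

For a threshold $u=u_n$, let $L_i=X_i-u$ and

$$\widehat\gamma_n=\frac{\sum_{X_i>u}L_iD_i}{\sum_{X_i>u}(D_i-L_i)}.\tag{3}$$

The estimator of [6] is the product of two mean log-excesses divided by their difference. In (3), the product of means becomes a mean of products. An integration by parts, similar in spirit to score matching (Hyvärinen [9]), shows that the resulting estimating equation is exactly unbiased for a Pareto tail, whatever $G$. It is also linear in $D$, so the error does not bias it. We estimate $\overline F(u)$ and $q(\tau)$ by

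$$\widehat s_n=\frac{\widehat t_n}{\widehat t_n+\widehat F_n(u)}\quad\text{and}\quad\widehat q_n(\tau)=\mathrm e^{u}\Big(\frac{\widehat s_n}{\tau}\Big)^{\widehat\gamma_n},\quad\text{where}\quad\widehat t_n=\frac{\widehat F_n(u+1)-\widehat F_n(u)}{1-\exp(-1/\widehat\gamma_n)}.$$

We now work under **(E$_Y$)**, with data $(V_i,Z_i)$. For $z\ge u$ and $\theta\in\Theta=[-K,K]\times[0,1/2]\times[1/K,K]$, let

$$\overline F_\theta(z)=\theta_2\,\mathrm e^{-(z-u)/\theta_3},\qquad F_\theta=1-\overline F_\theta,\qquad\mu_\theta(z)=\frac{\theta_1-(z+\theta_3)\overline F_\theta(z)}{F_\theta(z)}.$$

This is the function $\mu$ of a law with mean $\theta_1$ and tail $\overline F_\theta$. Put $\ell=(2K)^{1/4}$ and $I_l=[u+2l\ell,u+(2l+1)\ell)$. Let $\widetilde\theta=(\widetilde\theta_1,\widetilde s_n,\widetilde\gamma_n)$ be a measurable minimizer over $\Theta$ of

$$\max_{0\le l\le3}\ \frac{\big|\sum_{Z_i\in I_l}(V_i-\mu_\theta(Z_i))\big|}{\#\{i:Z_i\in I_l\}},\tag{4}$$

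and let $\widetilde q_n(\tau)=\mathrm e^u(\widetilde s_n/\tau)^{\widetilde\gamma_n}$. All estimators take arbitrary values when they are undefined.

## 3 Main results

Our first result uses the condition under which Woodroofe [18] obtained $\sqrt n$-convergence from exact data:

$$\int\frac{dF}{\overline G}<\infty.\tag{5}$$

Let $g_x(t)=\mathbb I_{\{t\le x\}}-F(x)$, $\Gamma_x(t)=\int_{-\infty}^tg_x\,dF=F(x\wedge t)\overline F(x\vee t)$, and

$$a_x(t)=\frac{p}{\overline G(t)}\left[\frac{g_x(t)}{e(t)}+\frac{\Gamma_x(t)}{f(t)e(t)^2}\right],\qquad\psi_x(t,d)=\frac{p\,g_x(t)}{\overline G(t)}+a_x(t)\,(d-e(t)).$$

**Theorem 1.** *Assume* **(E$_T$)**, **(F)**, **(G)** *and (5). For every $x$, the variable $\psi_x(X^*,D)$ is centered and square integrable, and*

$$\sqrt n\,\big(\widehat F_n(x)-F(x)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_x(X_i,D_i)+o_{\mathbb P}(1)\ \xrightarrow{d}\ \mathcal N\big(0,\mathbb E\psi_x^2(X^*,D)\big).$$

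*Suppose moreover that the true error is independent of $(X^*,Z^*)$ with an everywhere positive density, and that the support of $G$ contains $(x_F,\infty)$. At such a law, $\widehat F_n(x)$ is asymptotically efficient in the model defined by* **(E$_T$)**, **(F)**, **(G)** *and (5), with $K$ unspecified.*

The results on the tail do not require (5). For estimators $\check\gamma$ and $\check q$, write

$$\mathcal L(\check\gamma,\check q)=|\check\gamma-\gamma|+\sup_{0<\tau\le\overline F(u)}\frac{|\log(\check q(\tau)/q(\tau))|}{1+\log(\overline F(u)/\tau)}.$$

**Theorem 2.** *Assume* **(E$_T$)**, **(F)**, **(G)** *and* **(C)**. *Let $u\to\infty$ and $k:=nH(u)\to\infty$. Then*

$$\mathcal L(\widehat\gamma_n,\widehat q_n)=O_{\mathbb P}\big(k^{-1/2}+b(u)\big).$$

*If moreover $\sqrt k\,b(u)\to0$ and $\tau_n/\overline F(u)\to0$, then*

$$\frac{\widehat\gamma_n-\gamma}{\widehat\sigma_n}\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\frac{\log(\widehat q_n(\tau_n)/q(\tau_n))}{\widehat\sigma_n\log(\widehat s_n/\tau_n)}\xrightarrow{d}\mathcal N(0,1),$$

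*where*

$$\widehat\sigma_n^2=\frac{\sum_{X_i>u}\{L_iD_i-\widehat\gamma_n(D_i-L_i)\}^2}{\{\sum_{X_i>u}(D_i-L_i)\}^2}$$

*is of exact order $1/k$ in probability.*

No second-order condition is imposed on $G$. The effective sample size $k$ is of order $n\overline F(u)\overline G(u)$. An error in $Y$ multiplies it by $u^2\overline F(u)$.

**Theorem 3.** *Assume* **(E$_Y$)**, **(F)**, **(G)** *and* **(C)**. *Let $u\to\infty$ and $\widetilde k:=nu^2\overline F(u)^2\,\overline G(u)\to\infty$. Then*

$$\mathcal L(\widetilde\gamma_n,\widetilde q_n)=O_{\mathbb P}\big(\widetilde k^{-1/2}+b(u)\big).$$

Our last result shows that both bounds give the best possible rates. Fix $0<\alpha'<\alpha$ and $\beta,\rho>0$. Let $\mathcal P$ be the class of pairs $(F,G)$ which satisfy **(F)**, **(G)**, **(C)** and

$$\alpha'\le1/\gamma\le\alpha,\qquad\overline F(0)\ge1/K,\qquad b(x)\le K\mathrm e^{-\rho x}\quad\text{and}\quad\overline G(x)\ge\mathrm e^{-\beta x}/K\quad\text{for }x>0 .$$

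We call $\delta_n$ the minimax rate for a parameter $\vartheta$ if some estimator $\widehat\vartheta$ satisfies

$$\lim_{M\to\infty}\limsup_{n}\,\sup\,\mathbb P(|\widehat\vartheta-\vartheta|>M\delta_n)=0,$$

while for some $c>0$,

$$\liminf_n\,\inf_{\check\vartheta}\,\sup\,\mathbb P(|\check\vartheta-\vartheta|>c\delta_n)>0.$$

The infimum is over all estimators. The suprema are over $\mathcal P$ and over all errors allowed by the sampling scheme.

**Theorem 4.** *Let $K$ be large enough, depending on $\alpha',\alpha,\beta,\rho$, and let $0<\tau_n\le1/n$. For each of the parameters $\gamma$ and $\log q(\tau_n)/\log(1/\tau_n)$, the minimax rate is*

$$\delta_n=n^{-\rho/(2\rho+\alpha+\beta)}\ \text{ under }(\mathbf E_T),\qquad\delta_n=(n\log^2n)^{-\rho/(2\rho+2\alpha+\beta)}\ \text{ under }(\mathbf E_Y).$$

*These rates are attained by the estimators of Theorems 2 and 3 with $u=\rho^{-1}\log(1/\delta_n)$. The first lower bound already holds with $\varepsilon=0$ and a known $G$. The second already holds with a known $G$ and an independent error whose law is known and depends on $n$.*

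The threshold in Theorem 4 depends on the class. We do not study its data-driven choice.

## 4 An example

Suppose that $T$ is heavy-tailed with tail index $\gamma_G$, as in [6], and that **(E$_T$)** holds with constant conditional variance $\sigma^2$. Put $\kappa=\gamma/\gamma_G$. Given $X^*>u$, the excess $L=X^*-u$ converges, with all its moments, to an exponential variable with mean $\gamma/(1+\kappa)$. The conditional mean and variance of $D$ given $X^*=x$ tend to $\gamma_G$ and $\gamma_G^2+\sigma^2$ as $x\to\infty$. Substituting in (15) below gives

$$k\widehat\sigma_n^2\ \xrightarrow{\mathbb P}\ \gamma^2\left[(1+\kappa)^2+\Big(1+\frac{\sigma^2}{\gamma_G^2}\Big)(1+\kappa^2)\right].$$

For exact data and $\kappa<1$, Theorem 1 of [19] gives the asymptotic variance of the Lynden-Bell integral estimator. Since $k\sim n\overline F(u)\overline G(u)/(p(1+\kappa))$, it equals $\gamma^2(1+\kappa^2)/\{(1+\kappa)(1-\kappa)^3\}$ in our normalization. The table shows these variances divided by $\gamma^2$. They are asymptotic values, not simulation results.

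| $\kappa$ | $1/4$ | $1/2$ | $3/4$ | $1$ | $2$ |
|---|---|---|---|---|---|
| Lynden-Bell integral, exact data | 2.0 | 6.7 | 57.1 | – | – |
| $\widehat\gamma_n$, $\sigma=0$ | 2.6 | 3.5 | 4.6 | 6 | 14 |
| $\widehat\gamma_n$, $\sigma=\gamma_G$ | 3.7 | 4.8 | 6.2 | 8 | 19 |

The estimator (3) loses some precision under light truncation. At $\kappa=1/2$ and $\kappa=3/4$ it has the smaller variance, even when the error is as variable as the excesses of $\log T$.

## 5 Proofs

The letters $c$ and $C$ denote positive constants which depend only on $K$, and on $\Lambda,\Lambda'$ when we work on the events $\mathcal A,\mathcal A'$ defined below. The proofs of Lemma 5 and of the $O_{\mathbb P}$ bounds in Theorems 2 and 3 use only such constants. They therefore remain valid when the laws vary with $n$, for fixed $K$, as long as $b(u)\to0$.

### 5.1 Preliminary results

Lemmas 1, 2, 4 and 5 assume **(E$_T$)**, **(F)** and **(G)**. The first one collects elementary bounds. Write $\xi=D-e(X^*)$.

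**Lemma 1.** *(i) We have $e\ge1/K$ on $\mathbb R$ and $e\le C$ on $[0,\infty)$. The total variation of $e$ on an interval of length $w$ is at most $C+2w$.*

*(ii) We have $\mathbb E(\xi^4\mid X^*)\le C$, and $\mathbb E(\xi^2\mid X^*)\ge c$ on $\{X^*\ge0\}$.*

*(iii) We have $p\ge c$, $c\overline F\,\overline G\le H\le C\overline F\,\overline G$, and $f^*\ge cH(1-H)$ on $(x_F,\infty)$.*

By construction,

$$r_j/2\le r(i)\le2r_j\qquad\text{for }i_j\le i\le\min(i_j+m_j,n).\tag{6}$$

The second lemma controls the positions of the blocks. For $\Lambda\ge4$, let $\mathcal A$ be the event that, for all $i$ and $j$,

$$w_j\le\Lambda r_j^{-11/20},\qquad\frac1\Lambda\le\frac{nH(X_i)}{n+1-i}\le\Lambda,\qquad\frac1\Lambda\le\frac{n(1-H(X_i))}{i}\le\Lambda .$$

**Lemma 2.** *We have $(\mathbb Ew_j^{40})^{1/40}\le Cm_j/r_j$. Moreover $\mathbb P(\mathcal A)\to1$ as $\Lambda\to\infty$, uniformly in $n$ and in the laws.*

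Lemma 3 concerns a single block.

**Lemma 3.** *Let $D_1,\dots,D_m$ be independent. Assume that their means are at least $1/K$ and differ from one another by at most $\omega\le C_0$, and that their fourth central moments are at most $C_0$. Define $\overline D,v,\widehat e,\widehat\lambda$ as in Section 2, and put*

$$\overline e=\mathbb E\overline D,\qquad\overline\xi=\overline D-\overline e,\qquad\eta=\widehat\lambda-1/\overline e+\overline\xi/\overline e^{\,2}.$$

*Then, with $C$ depending only on $K$ and $C_0$,*

$$|\mathbb E\eta|\le C(m^{-3/2}+\omega),\qquad\mathbb E\eta^2\le Cm^{-3/2},\qquad\mathbb E|\widehat e-\overline D|\le Cm^{-2}.$$

Let $\mathbb E_X$ denote expectation given $X_1,\dots,X_n$. Under this conditioning the variables $\xi_i=D_i-e(X_i)$ are independent and centered. Let $\overline e_j$ and $\overline\xi_j$ be the means of $e(X_i)$ and $\xi_i$ over $B_j$. Let $B_{j_0}$ be the block containing $\lceil n/2\rceil$, and for a sequence $(y_l)$ put $\Sigma_j(y_l)=\sum_{l<j}y_l-\sum_{l<j_0}y_l$. Define

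$$\pi_j=\frac pn\sum_{i\in B_j}\frac1{\overline G(X_i)},\qquad\widehat\pi_j=\frac{p\,m_j\widehat e_j}{nS(x_{j_0})}\exp\Sigma_j(w_l\widehat\lambda_l),\qquad M_j=-\Sigma_j\big(w_l\overline\xi_l/\overline e_l^{\,2}\big).$$

The $\widehat\pi_j$ are proportional to the masses (2). The next lemma, which is the main step, compares them with the weights $\pi_j$ that one would use if $G$ were known.

**Lemma 4.** *Define $R_j$ by*

$$\widehat\pi_j=\pi_j\big(1+\overline\xi_j/\overline e_j+M_j+R_j\big).\tag{7}$$

*For $r\ge1$ we have $\mathbb E\max_{j:r_j\ge r}M_j^2\le C/r$. For each $\Lambda'\ge1$ there is an event $\mathcal A'\subset\mathcal A$ such that*

$$\mathbb E_X(|R_j|\,\mathbb I_{\mathcal A'})\le Cr_j^{-11/20}\qquad\text{for all }j.$$

*Its probability is arbitrarily close to 1, uniformly in $n$ and in the laws, if $\Lambda$ and then $\Lambda'$ are large enough.*

Lemma 5 shows that the masses up to $u+1$ are estimated accurately even when (5) fails.

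**Lemma 5.** *Assume also* **(C)**, *$u\to\infty$ and $k=nH(u)\to\infty$. For $I=(-\infty,u]$ and for $I=(u,u+1]$,*

$$\sum_{x_j\in I}\widehat\pi_j=F(I)\big(1+O_{\mathbb P}(k^{-1/2})\big).$$

The last lemma records the Pareto approximation.

**Lemma 6.** *Assume* **(C)** *and $b(u)\le1/(4\gamma)$. For $t\ge0$ and $\tau\le\overline F(u)$,*

$$\left|\frac{f(u+t)}{\overline F(u)}-\frac{\mathrm e^{-t/\gamma}}\gamma\right|\le Cb(u)\,\mathrm e^{-t/(2\gamma)},\qquad\left|\log q(\tau)-u-\gamma\log\frac{\overline F(u)}\tau\right|\le Cb(u)\log\frac{\overline F(u)}\tau .$$

Consequently, if $\check q(\tau)=\mathrm e^u(\check s/\tau)^{\check\gamma}$, then uniformly in $\tau\le\overline F(u)$,

$$\log\frac{\check q(\tau)}{q(\tau)}=\big(\check\gamma-\gamma+O(b(u))\big)\log\frac{\overline F(u)}\tau+\check\gamma\log\frac{\check s}{\overline F(u)}.\tag{8}$$

### 5.2 Proofs of the main results

**Proof of Proposition 1.** Given $X^*=x$, the variable $Z^*$ has the law of $Z$ given $Z\ge x$. Hence $\mathbb E(D\mid X^*)=e(X^*)$, which determines $e$ almost everywhere on $(x_F,\infty)$. Formula (1) follows from $f=pf^*e/S$ and from the identity $(\log S)'=-1/e$, valid almost everywhere.

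Likewise, given $Z^*=z$, the variable $X^*$ has the law of $X$ given $X\le z$. Hence $\mathbb E(V\mid Z^*)=\mu(Z^*)$. Since $\mu$ is continuous, it is determined at the points of the support of $G$ above $x_F$. Differentiating $F(z)\mu(z)=\int_{-\infty}^zt\,dF(t)$ gives $\mu'=(z-\mu)f/F$, and (ii) follows. ∎

**Proof of Proposition 2.** Let $Z$ and $E$ be independent standard exponential variables. In model $i\in\{0,1\}$ take $X=(1+\gamma_i)^{-1}+\gamma_iE$. Then $X^*$ has the law of $U_i=(1+\gamma_iE)/(1+\gamma_i)$, which has mean 1. Moreover $Z^*-X^*$ is standard exponential and independent of $X^*$. Give $\varepsilon$ the law of $U_{1-i}-1$. The law of $X^*+\varepsilon$ is then the same in both models, and hence so is that of the recorded pair.

Without truncation, give $X$ the law of $\gamma_i(E-1)$ and $\varepsilon$ that of $\gamma_{1-i}(E-1)$. ∎

**Proof of Theorem 1.** Since $0\le\Gamma_x\le F\overline F\le Kf$, Lemma 1 gives $|a_x|\le C/\overline G$. Thus $\psi_x(X^*,D)$ is square integrable by (5). It is centered because $\int g_x\,dF=0$. By Lemma 4, it is enough to prove the expansion on $\mathcal A'$, for fixed $\Lambda$ and $\Lambda'$.

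*Step 1: the remainder.* The function $\phi(s)=1/\overline G(H^{-1}(s))$ is nonincreasing on $(0,1)$. By (5) and Lemma 1,

$$\int_0^1\phi^2<\infty\qquad\text{and}\qquad\int_0^s\phi=\frac{\overline F(H^{-1}(s))}p\le Cs\,\phi(s).\tag{9}$$

Put $\phi_r=\phi(r/(4\Lambda n))$ for $1\le r\le n$. If $i$ and $i'$ lie in the same block, (6) shows that on $\mathcal A$,

$$1/\overline G(X_{i'})\le\phi\big(r(i')/(\Lambda n)\big)\le\phi_{r(i)}.\tag{10}$$

By (9), $n^{-1}\sum_r\phi_r^2$ is bounded and $n^{-1}\phi_1^2\to0$. Also $\sum_rr^{-11/10}<\infty$. Splitting the next sum at a large fixed index and applying the Cauchy–Schwarz inequality to its tail, we get

$$n^{-1/2}\sum_{r=1}^n\phi_r\,r^{-11/20}\to0.\tag{11}$$

Lemma 4, (10) and (11) yield $\sum_j\pi_j|R_j|=o_{\mathbb P}(n^{-1/2})$. Since $r^{2/5}\phi_r\le\sum_{r'\le r}\phi_{r'}(r')^{-11/20}$, we also have $\max_j\pi_j=o(n^{-1/2})$ on $\mathcal A$. Further,

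$$\mathbb E\Big[\mathbb I_{\mathcal A}\sum_j\pi_j(|\overline\xi_j|+|M_j|)\Big]\le\frac Cn\sum_{r=1}^n\phi_r\,r^{-1/5}\to0 .$$

The law of large numbers gives $\sum_j\pi_j\to1$, and so $\sum_j\widehat\pi_j\to1$ in probability.

*Step 2: the linear part.* We have $\widehat F_n(x)-F(x)=\sum_j\widehat\pi_jg_x(x_j)/\sum_j\widehat\pi_j$. In all blocks but at most one, $g_x(X_i)=g_x(x_j)$ for $i\in B_j$. Insert (7) and exchange the order of summation in the term containing $M_j$. This gives

$$\sum_j\widehat\pi_jg_x(x_j)=\frac1n\sum_{i=1}^n\frac{p\,g_x(X_i)}{\overline G(X_i)}+\frac1n\sum_{i=1}^na_{n,i}\xi_i+o_{\mathbb P}(n^{-1/2}),\tag{12}$$

where, for $i\in B_j$,

$$a_{n,i}=\frac n{m_j}\left[\frac{\pi_jg_x(x_j)}{\overline e_j}+\frac{w_j\Gamma_{n,j}}{\overline e_j^{\,2}}\right],\qquad\Gamma_{n,j}=\begin{cases}\sum_{l\le j}\pi_lg_x(x_l)&\text{if }j<j_0,\\-\sum_{l>j}\pi_lg_x(x_l)&\text{if }j\ge j_0.\end{cases}$$

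The $a_{n,i}$ and the event $\mathcal A$ depend only on $X_1,\dots,X_n$. By Lemma 1(ii), we may therefore replace $a_{n,i}$ by $a_x(X_i)$ in (12) once we know that

$$\frac1n\sum_{i=1}^n\mathbb E\big[\mathbb I_{\mathcal A}(a_{n,i}-a_x(X_i))^2\big]\to0.\tag{13}$$

Write this average as an integral over $s\in(0,1)$, with $i=\lceil ns\rceil\in B_j$, and put $t=H^{-1}(1-s)$. For all but countably many $s$, both $g_x$ and $\overline G$ are continuous at $t$. For such an $s$, the points $x_j$ and $x_{j+1}$ tend to $t$ in probability. Moreover $n(H(x_j)-H(x_{j+1}))/m_j\to1$, since the difference is a sum of $m_j\to\infty$ uniform spacings. Hence, in probability,

$$\frac{nw_j}{m_j}\to\frac1{f^*(t)},\qquad\frac{n\pi_j}{m_j}\to\frac p{\overline G(t)},\qquad\overline e_j\to e(t),\qquad\Gamma_{n,j}\to\Gamma_x(t).$$

The last limit uses the law of large numbers and $\int g_x\,dF=0$. Thus $a_{n,i}-a_x(X_i)\to0$ in probability.

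The observations entering $\Gamma_{n,j}$ have ranks $i'$ with $r(i')\le2r_j$. By (9) and (10), on $\mathcal A$,

$$|\Gamma_{n,j}|\le C\int_0^{2r_j/(\Lambda n)}\phi\le C\,\frac{r_j}n\,\phi_{r(i)} .$$

Since $r(i)\ge n\min(s,1-s)$, it follows that

$$\mathbb I_{\mathcal A}\,|a_{n,i}-a_x(X_i)|\le C\Big(1+\frac{r_jw_j}{m_j}\Big)\,\phi\Big(\frac{\min(s,1-s)}{4\Lambda}\Big).$$

By Lemma 2, the random factor is bounded in $L^4$. The integrand in (13) therefore tends to 0 for almost every $s$, and by (9) it is dominated by an integrable function of $s$. This proves (13), the expansion and the asymptotic normality.

*Step 3: efficiency.* Multiply $dF$, $dG$ and the conditional law of $\varepsilon$ by $1+\zeta\chi_1$, $1+\zeta\chi_2$ and $1+\zeta\chi_3$, respectively. Here the $\chi_i$ are bounded, $\chi_1$ is continuous, $\int\chi_1dF=\int\chi_2\,dG=0$, and $\chi_3=\chi_3(X^*,Z^*,\varepsilon)$ is conditionally orthogonal to 1 and to $\varepsilon$. For small $|\zeta|$ this path stays in the model. It is differentiable in quadratic mean, and its score is the centered version of $\mathbb E(\chi_1(X^*)+\chi_2(Z^*)+\chi_3\mid X^*,D)$.

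The derivative of $F(x)$ along the path is $\int g_x\chi_1dF=\mathbb E(\psi_x\chi_1(X^*))$. We have $\mathbb E(\psi_x\chi_3)=0$ because $\psi_x$ is affine in $\varepsilon$. Using $(1/S)'=1/(Se)$, we also find

$$\mathbb E(\psi_x\mid Z^*=z)=\frac p{F(z)}\int_{x_F}^z\frac d{dt}\left[\frac{\Gamma_x(t)(z-t)}{S(t)}\right]dt=0 .$$

The lower boundary term vanishes because $\Gamma_x(t)\to0$ while $(z-t)/S(t)$ stays bounded. So $\psi_x$ is a gradient of $F(x)$.

We next show that the scores are dense among the centered square integrable functions of $(X^*,D)$. Let such a function $\varphi$ be orthogonal to all of them. Take for $\chi_3$ the product of a bounded function of $(X^*,Z^*)$ and a bounded function of $\varepsilon$ orthogonal to 1 and $\varepsilon$. Functions of the latter kind are dense in the orthogonal complement of $\{1,\varepsilon\}$. Hence $\varphi$ is affine in $\varepsilon$ for almost every value of $(X^*,Z^*)$. As $\varepsilon$ has a positive density,

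$$\varphi=c_0(X^*)+c_1(X^*)\xi,\qquad\text{with}\quad\mathbb Ec_1^2(X^*)\le\mathbb E\varphi^2/\mathbb E\varepsilon^2<\infty .$$

Orthogonality to all $\chi_1$ gives $c_0=0$. Orthogonality to all $\chi_2$ gives

$$\int_{x_F}^zc_1(t)(z-t-e(t))\,dF(t)=0$$

for $G$-almost every $z>x_F$, and hence for every $z>x_F$ by continuity. Put $A(z)=\int_{x_F}^zc_1dF$. Differentiation gives $A=eA'$ almost everywhere, so $AS$ equals a constant $A_0$ and $c_1=A_0/(feS)$. Then

$$\mathbb Ec_1^2(X^*)=\frac{A_0^2}p\int_{x_F}^\infty\frac{dt}{f(t)e(t)^4\,\overline G(t)} .$$

This integral diverges, because $e$ is bounded on $[0,\infty)$ and $f$ is integrable. Thus $A_0=0$ and $\varphi=0$.

So $\psi_x$ is the efficient influence function. An estimator which is asymptotically linear with this influence function is regular and attains the bound of the convolution theorem, see Lemma 25.23 in van der Vaart [17]. ∎

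**Proof of Theorem 2.** Let $\mathbb E_u$ denote expectation given $X^*>u$. Put $L=X^*-u$ and $W=LD-\gamma(D-L)$, and let $W_i$ be the sample values of $W$. Then

$$\widehat\gamma_n-\gamma=\frac{\sum_{X_i>u}W_i}{\sum_{X_i>u}(D_i-L_i)}.\tag{14}$$

By Lemmas 1 and 6, the conditional density of $L$ is at most $C\mathrm e^{-t/(2\gamma)}$. Therefore $\mathbb E_u(W^4+D^4+L^4)\le C$. Next,

$$\mathbb E_uW=\frac1{pH(u)}\int_0^\infty f(u+t)\big[(t-\gamma)S(u+t)+\gamma t\,\overline G(u+t)\big]\,dt .$$

For almost every $t$,

$$\frac{\mathrm e^{-t/\gamma}}\gamma\big[(t-\gamma)S(u+t)+\gamma t\,\overline G(u+t)\big]=-\frac d{dt}\big[t\,\mathrm e^{-t/\gamma}S(u+t)\big],$$

and the right-hand side integrates to 0. Since $S(u+t)\le C\overline G(u)$, Lemmas 1 and 6 give $|\mathbb E_uW|\le Cb(u)$.

The density of $L$ is bounded, so $\mathbb E_uL\ge c$ and $\mathbb E_u(L-\gamma)^2\ge c$. Together with Lemma 1, this shows that for large $n$,

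$$\mathbb E_u(D-L)=\frac{\mathbb E_u(Le(X^*))-\mathbb E_uW}\gamma\ge c,\qquad\operatorname{Var}_uW\ge\mathbb E_u\big[(L-\gamma)^2\xi^2\big]\ge c .$$

The number of exceedances is $k(1+o_{\mathbb P}(1))$. Given this number, the sums in (14) are sums of independent identically distributed terms. Chebyshev's inequality gives $\widehat\gamma_n-\gamma=O_{\mathbb P}(\delta)$, where $\delta=k^{-1/2}+b(u)$, and

$$k\widehat\sigma_n^2=\frac{\operatorname{Var}_uW}{\{\mathbb E_u(D-L)\}^2}+o_{\mathbb P}(1).\tag{15}$$

If $\sqrt k\,b(u)\to0$, Lyapunov's theorem gives the first normal limit.

The estimator $\widehat s_n$ is unchanged when the masses of $\widehat F_n$ are replaced by the $\widehat\pi_j$. By Lemma 6, $F((u,u+1])=\overline F(u)(1-\mathrm e^{-1/\gamma}+O(b(u)))$. After the replacement, Lemma 5 thus shows that the numerator of $\widehat s_n$ is $\overline F(u)(1+O_{\mathbb P}(\delta))$ and that its denominator is $1+O_{\mathbb P}(\delta)$. Hence $\log(\widehat s_n/\overline F(u))=O_{\mathbb P}(\delta)$. Both statements on quantiles now follow from (8), the second because $\log(\overline F(u)/\tau_n)\to\infty$. ∎

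**Proof of Theorem 3.** Put $\delta=\widetilde k^{-1/2}+b(u)$ and $\theta^0=(\mathbb EX,\overline F(u),\gamma)$, which lies in $\Theta$ for large $n$. We have

$$\mu(z)=\mathbb EX-\frac{\overline F(z)}{F(z)}\big[z-\mathbb EX+\mathbb E(X-z\mid X>z)\big].$$

The function $\mu_{\theta^0}$ is given by the same formula, with $\overline F_{\theta^0}$ in place of $\overline F$ and $\gamma$ in place of the mean excess. By **(C)**, on $[u,u+7\ell]$ we have $\overline F=\overline F_{\theta^0}(1+O(b(u)))$, and the mean excess is $\gamma+O(b(u))$. Hence $|\mu-\mu_{\theta^0}|\le Cu\overline F(u)b(u)$ on this interval.

By **(G)** and Markov's inequality, $\overline G(x+\ell)\le\overline G(x)/2$ for $x\ge0$. Therefore $\mathbb P(Z^*\in I_l)\ge c\overline G(u)$. Also $n\overline G(u)\to\infty$, because $u\overline F(u)\le K/u$. Given the $Z_i$, the variables $V_i-\mu(Z_i)$ are independent and centered, with variance at most $C$ when $Z_i\ge u$. So the criterion (4) at $\theta^0$ is

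$$O_{\mathbb P}\big((n\overline G(u))^{-1/2}+u\overline F(u)b(u)\big)=u\overline F(u)\,O_{\mathbb P}(\delta).$$

The same bound holds at the minimizer $\widetilde\theta$. It therefore holds for the average of $\Delta:=\mu_{\theta^0}-\mu_{\widetilde\theta}$ over the $Z_i$ in each $I_l$. By the intermediate value theorem, there are points $z_l\in I_l$ with $\Delta(z_l)=u\overline F(u)O_{\mathbb P}(\delta)$.

Let $h_\theta=F_\theta'/F_\theta$. Then $\mu_\theta'=(z-\mu_\theta)h_\theta$, and consequently

$$(F_{\theta^0}\Delta)'=F_{\theta^0}\,(z-\mu_{\widetilde\theta})\,(h_{\theta^0}-h_{\widetilde\theta}).$$

For $z\ge u\ge2K$ we have $F_{\theta^0}\ge1/2$ and $z-\mu_{\widetilde\theta}(z)\ge u/2$. Apply the mean value theorem on $[z_0,z_1]$ and on $[z_2,z_3]$. We obtain $\zeta_1,\zeta_2\in[u,u+7\ell]$ with $\zeta_2-\zeta_1\ge\ell$, at which $h_{\theta^0}-h_{\widetilde\theta}=\overline F(u)O_{\mathbb P}(\delta)$. Since $c\overline F(u)\le h_{\theta^0}\le C\overline F(u)$ at these points, the ratio $h_{\widetilde\theta}/h_{\theta^0}$ is $1+O_{\mathbb P}(\delta)$ there. In particular $\widetilde s_n>0$ with probability tending to 1.

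Now $1/h_\theta+\theta_3=(\theta_3/\theta_2)\mathrm e^{(z-u)/\theta_3}$. Take the logarithm of the ratio of this identity at $\widetilde\theta$ and at $\theta^0$. For $i=1,2$ we get

$$\log\frac{\widetilde\gamma_n\overline F(u)}{\gamma\,\widetilde s_n}+(\zeta_i-u)\Big(\frac1{\widetilde\gamma_n}-\frac1\gamma\Big)=O_{\mathbb P}(\delta)+O\big(\overline F(u)\,|\widetilde\gamma_n-\gamma|\big).$$

Subtracting the two equations and using $\overline F(u)\to0$ gives $\widetilde\gamma_n-\gamma=O_{\mathbb P}(\delta)$. Either equation then gives $\log(\widetilde s_n/\overline F(u))=O_{\mathbb P}(\delta)$. We conclude by (8). ∎

**Proof of Theorem 4.** Constants may now also depend on $\alpha',\alpha,\beta,\rho$. Let $u=\rho^{-1}\log(1/\delta_n)$. In both schemes,

$$\alpha u\le(1-c)\log n\qquad\text{for large }n.\tag{16}$$

*Upper bounds.* On $\mathcal P$ we have $b(u)\le K\delta_n$. Integrating the hazard rate over $(0,u)$ gives $\overline F(u)\ge c\,\mathrm e^{-\alpha u}$. Thus $k\ge c\delta_n^{-2}$ in the first scheme and $\widetilde k\ge c\delta_n^{-2}$ in the second. By (16), $\tau_n\le\overline F(u)$ for large $n$. The $O_{\mathbb P}$ bounds of Theorems 2 and 3 hold along any sequence of laws in the class, which gives the upper bounds.

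*Two hypotheses.* Following the idea of Hall and Welsh [7], we change the tail index beyond $u$. Let $G$ be exponential with rate $\beta$. Let $F_0$ and $F_1$ be the laws on $(0,\infty)$ with hazard rates $\alpha$ and $\alpha-\delta_n\min(1,(x-u)_+)$. For $K$ and $n$ large, both pairs $(F_i,G)$ belong to $\mathcal P$.

The tail indices differ by at least $\delta_n/\alpha^2$. The log-quantiles $y_i=\log q_i(\tau_n)$ satisfy

$$\alpha y_0=\log(1/\tau_n)=\alpha y_1-\delta_n(y_1-u-1/2).$$

By (16), $y_1-y_0\ge c\delta_n\log(1/\tau_n)$. Both parameters are thus separated by $c\delta_n$. Moreover $|f_1/f_0-1|\le C\delta_n\mathrm e^{\alpha(x-u)/4}\,\mathbb I_{\{x>u\}}$, so that

$$\int\frac{(f_1-f_0)^2}{f_0}\le C\delta_n^2\,\mathrm e^{-\alpha u}.\tag{17}$$

Let $P_i$ be the law of one record, $p_i\ge c$ the selection probability, and $Q_i=p_iP_i$. It suffices to prove that

$$\chi^2:=\int\frac{(dQ_1-dQ_0)^2}{dQ_0}\le\frac Cn.\tag{18}$$

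Indeed, $\int(dP_1)^2/dP_0\le1+p_0\chi^2/p_1^2$. So (18) and the Cauchy–Schwarz inequality give $P_1^{\otimes n}(B)\le C\,P_0^{\otimes n}(B)^{1/2}$ for every event $B$. The sum of the two error probabilities of any test is then bounded away from 0, which implies the lower bounds.

*First scheme.* Take $\varepsilon=0$. By (17), $\chi^2\le C\delta_n^2\mathrm e^{-(\alpha+\beta)u}=C/n$.

*Second scheme.* Let $\varepsilon$ be independent of $(X,Z)$, with $\mathbb P(\varepsilon=ju)=\varpi_j$ for $j\in\mathbb Z$. Here $\varpi_j=u^{-2}2^{-|j|}$ for $j\ne0$, and $\varpi_0=1-2u^{-2}$. This error is centered with variance 12. With respect to $dv\,dG(z)$, the measure $Q_i$ has density

$$\sum_{j\in\mathbb Z}\varpi_j\,f_i(v-ju)\,\mathbb I_{\{v-ju\le z\}}.$$

The $j$th terms for $i=0$ and $i=1$ differ only if $u<v-ju\le z$. In that case the $(j+1)$th term for $i=0$ equals $\varpi_{j+1}\mathrm e^{\alpha u}f_0(v-ju)$. In other words, the change in the tail is covered by a shifted copy of the body of the distribution. Pair these terms in the inequality $(\sum_jd_j)^2/\sum_jb_j\le\sum_jd_j^2/b_j$. With (17), this gives

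$$\chi^2\le\overline G(u)\,\mathrm e^{-\alpha u}\sum_j\frac{\varpi_j^2}{\varpi_{j+1}}\int\frac{(f_1-f_0)^2}{f_0}\le Cu^2\delta_n^2\,\mathrm e^{-(2\alpha+\beta)u}\le\frac Cn .$$

This is (18). ∎

## Appendix - Proofs of preliminary results

**Proof of Lemma 1.** Markov's inequality gives $\overline G(-\ell)\ge1/2$. By **(G)**, it follows that $\overline G(x)\ge c$ for all $x\le\sqrt{2K}$.

(i) We have $e(x)\ge\overline G(x+1)/\overline G(x)\ge1/K$, and $e(x)\le K^{1/4}$ for $x\ge0$. The function $x+e(x)=\mathbb E(Z\mid Z\ge x)$ is nondecreasing and at least $\mathbb EZ$. It therefore differs from $\max(x,0)$ by at most $K^{1/4}$, which gives the bound on the variation.

(ii) Write $\xi=Z^*-\mathbb E(Z^*\mid X^*)+\varepsilon$. The fourth moment bound follows from **(E$_T$)** and **(G)**, using $\mathbb E(Z^4\mid Z\ge x)\le K/\overline G(0)$ for $x<0$. The error is conditionally uncorrelated with $Z^*$. So for $x\ge0$,

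$$\mathbb E(\xi^2\mid X^*=x)\ge\operatorname{Var}(Z\mid Z\ge x)\ge\overline G(x+e(x)+1)/\overline G(x)\ge c .$$

(iii) The median $x^\circ$ of $F$ satisfies $|x^\circ|\le\sqrt{2K}$. Hence $p\ge\overline G(x^\circ)/2\ge c$. Clearly $pH\le\overline F\,\overline G$ and $p(1-H)\le F$, so **(F)** gives $f^*\ge pH(1-H)/K$. For $x\ge x^\circ$ the hazard rate of $F$ is at least $1/(2K)$, and so

$$pH(x)\ge\overline G(x+1)\big(\overline F(x)-\overline F(x+1)\big)\ge c\overline F(x)\overline G(x).$$

For $x<x^\circ$, we have $H(x)\ge H(x^\circ)\ge c$. ∎

**Proof of Lemma 2.** By Lemma 1(iii), for $x_F<x<y$,

$$c\,(y-x)\le\log\frac{H(x)}{H(y)}+\log\frac{1-H(y)}{1-H(x)}.\tag{19}$$

Take $x=x_j$ and $y=x_{j+1}$, with $j<J$. By Rényi's representation, the two logarithms have the laws of $\sum_{i\in B_j}E_i/(n-i)$ and $\sum_{i\in B_j}E_i/i$, where the $E_i$ are standard exponential. Minkowski's inequality and (6) give the moment bound. By Markov's inequality,

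$$\sum_j\mathbb P(w_j>\Lambda r_j^{-11/20})\le C\Lambda^{-40}\sum_jr_j^{-2}\le C\Lambda^{-40},$$

with $C$ independent of $\Lambda$. The other two requirements in $\mathcal A$ are the linear bounds for uniform order statistics $U_{i,n}$. These state that $\mathbb P(\Lambda^{-1}\le nU_{i,n}/i\le\Lambda\text{ for all }i)\to1$ as $\Lambda\to\infty$, uniformly in $n$; see Chapter 10 of Shorack and Wellner [14]. ∎

**Proof of Lemma 3.** We always have $0<\widehat\lambda\le m^{1/4}$. The bounds are therefore immediate for $m<(2K)^4$, and we assume $m\ge(2K)^4$. Put $t=v/m$. The moment assumptions give $\mathbb E\overline\xi^4+\mathbb Et^2\le Cm^{-2}$. Also

$$\mathbb Ev=\frac1m\sum_{i=1}^m(\mathbb ED_i-\overline e)^2+(m-1)\,\mathbb E\overline\xi^2,$$

so that $|\mathbb E(\overline\xi^2-t)|\le\omega^2/m+Cm^{-2}$.

If $|\overline\xi|\le1/(2K)$, then $\widehat e=\overline D\ge1/(2K)$ and

$$\widehat\lambda=\frac1{\overline D}-\frac t{\overline D^3}+\frac{t^2}{\overline D^3(\overline D^2+t)}.$$

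The last term is at most $C\min(t,t^2)$. Expanding the first two around $\overline e$ gives

$$|\eta|\le C(m^{1/4}\overline\xi^2+t),\qquad\Big|\eta-\frac{\overline\xi^2-t}{\overline e^{\,3}}\Big|\le C\big(|\overline\xi|^3+m^{1/4}\overline\xi^4+t|\overline\xi|+t^2\big).$$

These inequalities also hold if $|\overline\xi|>1/(2K)$, because $\widehat\lambda\le m^{1/4}$. Taking moments gives the two bounds on $\eta$.

Finally, $\widehat e\ne\overline D$ only if $|\overline\xi|>1/(2K)$, and then $|\widehat e-\overline D|\le|\overline\xi|\le C\overline\xi^4$. ∎

**Proof of Lemma 4.** The sequence $r_j$ increases for $j\le j_0$ and decreases for $j>j_0$, and $r_{j_0}\ge n/4$. So every index $l$ contributing to $\Sigma_j$ has $r_l\ge r_j/4$. Apply Doob's inequality conditionally on $X_1,\dots,X_n$, on each side of $j_0$. With Lemma 2 and (6), this gives

$$\mathbb E\max_{j:r_j\ge r}M_j^2\le C\sum_{l:r_l\ge r/4}\frac{\mathbb Ew_l^2}{m_l}\le C\sum_{l:r_l\ge r/4}\frac{m_l}{r_l^2}\le\frac Cr .$$

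Put $\Delta_j=\Sigma_j(w_l\widehat\lambda_l)-\int_{x_{j_0}}^{x_j}dt/e(t)$. Since $(\log S)'=-1/e$, we have $\widehat\pi_j=pm_j\widehat e_j\exp(\Delta_j)/(nS(x_j))$. On the other hand $1/\overline G=e/S$, and $1\le S(x_j)/S(X_i)\le\exp(Kw_j)$ for $i\in B_j$. Therefore

$$\frac{\widehat\pi_j}{\pi_j}=\frac{\widehat e_j}{\overline e_j}\exp\big(\Delta_j+O(w_j)\big).\tag{20}$$

For $l<J$, let $\omega_l$ be the variation of $e$ on $[x_l,x_{l+1}]$, and let $\eta_l$ be the variable of Lemma 3 for the block $B_l$. Then

$$N_j:=\Delta_j-M_j=\Sigma_j(w_l\eta_l+\zeta_l),\qquad\text{where}\quad\zeta_l=\frac{w_l}{\overline e_l}-\int_{x_l}^{x_{l+1}}\frac{dt}{e(t)}$$

satisfies $|\zeta_l|\le K^2w_l\omega_l$.

We now work on $\mathcal A$. Separately for $l\le j_0$ and $l>j_0$, group the indices $l<J$ according to the value $s$ of $\lfloor\log_2r_l\rfloor$. Each group consists of consecutive blocks. Over its range of ranks, $i$ and $n+1-i$ vary by bounded factors. By (19) and Lemma 1(i), within each group $\sum w_l\le C$ and $\sum\omega_l\le C$.

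Lemma 3 thus applies conditionally. Using $w_l\le C2^{-11s/20}$ and $m_l\ge c2^{2s/5}$, the sums over a group satisfy

$$\sum\big(w_l|\mathbb E_X\eta_l|+|\zeta_l|\big)\le C2^{-11s/20},\qquad\sum w_l^2\,\mathbb E_X\eta_l^2\le C2^{-23s/20},\qquad\sum\frac{w_l^2}{m_l}\le C2^{-19s/20}.$$

The blocks are conditionally independent. Summing over the groups, and using Doob's inequality for the maximum, we obtain on $\mathcal A$

$$\mathbb E_XN_j^2\le Cr_j^{-11/10},\qquad\mathbb E_X\Delta_j^2\le Cr_j^{-19/20},\qquad\mathbb E_X\max_j\Delta_j^2\le C,$$

with $C$ depending only on $K$ and $\Lambda$. Let $\mathcal A'=\mathcal A\cap\{\max_j|\Delta_j|\le\Lambda'\}$. The claim on $\mathbb P(\mathcal A')$ follows from the last bound and Lemma 2.

On $\mathcal A'$, expanding (20) gives

$$|R_j|\le C\Big(|N_j|+w_j+\Delta_j^2+|\overline\xi_j|\,(|\Delta_j|+w_j)+|\widehat e_j-\overline D_j|\Big).$$

Since $\mathbb E_X\overline\xi_j^2\le Cr_j^{-2/5}$, the bounds above and Lemma 3 show that on $\mathcal A$ each term has conditional expectation at most $Cr_j^{-11/20}$. ∎

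**Proof of Lemma 5.** By **(C)**, **(G)** and Lemma 1, we have $nH(u+1)\ge ck$, and $\overline F(u)\le CF(I)$ for both intervals. We work on $\mathcal A'$. If $x_j\le u+1$, the whole block $B_j$ lies below $u+1+\Lambda$, so that

$$\frac{\pi_j}{m_j}\le\frac C{n\overline G(u)}\le\frac{CF(I)}k.\tag{21}$$

Let $\nu=\sum_{x_j\in I}\pi_j$. The sum $(p/n)\sum_{X_i\in I}1/\overline G(X_i)$ has mean $F(I)$ and variance at most $CF(I)^2/k$. It differs from $\nu$ only through the blocks which straddle $u$ or $u+1$. There are at most two of these, and on $\mathcal A$ they have $r_j\le Ck$. By (21), their weights are at most $CF(I)k^{-3/5}$. Hence $\nu=F(I)(1+O_{\mathbb P}(k^{-1/2}))$.

It remains to bound the three perturbations in (7). By (21), the sum $\sum_{x_j\in I}\pi_j\overline\xi_j/\overline e_j$ has conditional variance at most $C\nu F(I)/k$. It is therefore $F(I)O_{\mathbb P}(k^{-1/2})$.

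On $\mathcal A$, every block with $x_j\le u+1$ satisfies $n+1-i_j\ge c_1k$ for a constant $c_1>0$. By Lemma 4, the blocks with $r_j\ge c_1k$ contribute $\nu\,O_{\mathbb P}(k^{-1/2})$ to $\sum_{x_j\in I}\pi_j(|M_j|+|R_j|)$.

The other blocks have $r_j=i_j<c_1k=o(n)$. Their observations satisfy $H(X_i)\ge c$, and hence $\overline G(X_i)\ge c$. So for large $n$ they occur only when $I=(-\infty,u]$, in which case $F(I)\to1$, and they have $\pi_j\le Cm_j/n$. By Lemma 4, their contribution has expectation at most $Cn^{-1}\sum_jm_jr_j^{-1/2}\le Cn^{-1/2}$ on $\mathcal A'$. Since $k\le n$, the lemma follows. ∎
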